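\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ot}{\tilde O}
\newcommand{\Nm}{N_{\mathrm{mach}}}
\newcommand{\Na}{N_{\mathrm{avg}}}
\newcommand{\hd}{\mathrm{head}}
\newcommand{\tl}{\mathrm{tail}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}

\title{Deep Feature Maps for Kernel Principal Component Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel principal component analysis (KPCA) is usually applied to a new point through one layer of nonlinear features. For error $\eps$, random Fourier features use about $1/\eps^2$ of them and the Nystr\"om method about $1/\eps$. We show that for the Gaussian kernel, composing features beats both rates, independently of the dimension. On a ball of bounded radius, the top $k$ components can be evaluated with $\Ot(\eps^{-4/5}+(k/\eps)^{2/3})$ nonlinear gates, and any function of unit norm in the kernel's Hilbert space with $\Ot(\eps^{-4/3})$. The second bound improves the Monte Carlo rate from $N^{-1/2}$ to $N^{-3/4}$. Both bounds are optimal up to logarithms among smooth networks that meet a regularity condition, and no such network with a single layer improves the old exponents. Our networks are built in polynomial time. With fast matrix multiplication they give a one-pass KPCA algorithm for $n$ points in $\R^d$, of any radius, with spectral error $\eps n$. Its test time, amortized over large batches, is $\Ot((d+\eps^{-4/5}+(k/\eps)^{2/3})^{1+\eta})$ for every fixed $\eta>0$.
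\end{abstract}

\section{Introduction}

Kernel principal component analysis (KPCA)~\cite{SSM} finds nonlinear structure in points $A=[a_1;\ldots;a_n]\in\R^{n\times d}$ by running PCA in the reproducing kernel Hilbert space (RKHS) of a kernel $K$. Each component is a function on $\R^d$, and the values of the top $k$ components at a point are its \emph{loadings}. The components are trained once, but loadings are needed for every point that is ever analyzed. Computed exactly, they cost $n$ kernel evaluations per point.

Two methods reduce this cost. The Nystr\"om method~\cite{WS} evaluates the kernel against a few landmarks, and random Fourier features~\cite{RR} evaluate a few cosines. Ghashami, Perry and Phillips~\cite{GPP} singled out this cost, which they call \textsc{Test time}, as a main criterion for streaming KPCA. Their algorithm SKPCA feeds $\Ot(1/\eps^2)$ random features into a matrix sketch, and approximates the Gram matrix within $\eps n$ in spectral norm. It is now known that $\Ot(1/\eps)$ landmarks give the same error~\cite{MM}.

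Both methods compute one layer of nonlinear features and then apply a linear map. When many points are tested, the linear algebra can be batched, and the number of features determines the time. We ask how many features are needed if they may be computed from one another.

For a constant number of components the answer is $\eps^{-4/5}$. For an arbitrary function of unit RKHS norm, such as a normalized support vector machine or ridge regressor, it is $\eps^{-4/3}$. Neither bound depends on the dimension. We prove matching lower bounds under a regularity condition, and turn the upper bounds into faster amortized \textsc{Test time}.

\paragraph{Background and Notation.}
We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for spectral and Frobenius norms, and $\Var Y=\E\|Y-\E Y\|^2$. The notations $\Ot$, $\tilde\Omega$ and $\tilde\Theta$ hide polylogarithmic factors. Running times count operations on real numbers, including exponentials and floors, and eigendecompositions are taken to be exact. Throughout, $0<\eps\le1/2$.

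We use the Gaussian kernel $K(x,y)=e^{-\|x-y\|^2/2}=\langle\phi(x),\phi(y)\rangle$, where $\phi(x)=e^{-\|x\|^2/2}\bigoplus_{p\ge0}x^{\otimes p}/\sqrt{p!}$. A \emph{kernel machine} is a function $f:\R^d\to\R^k$ whose coordinates lie in the RKHS, and $\|f\|^2$ is the sum of their squared norms. Then $\|f(x)\|\le\|f\|$, and there are linear maps $T_p:(\R^d)^{\otimes p}\to\R^k$ with
\begin{equation}\label{eq:taylor}
f(x)=e^{-\|x\|^2/2}\sum_{p\ge0}\frac{T_p(x^{\otimes p})}{\sqrt{p!}},\qquad \sum_{p\ge0}\|T_p\|_F^2=\|f\|^2 .
\end{equation}
A \emph{kernel average} is a machine $f=\frac1n\sum_i y_iK(a_i,\cdot)$ with $y_i\in\R^k$ and $\frac1n\sum_i\|y_i\|^2\le1$. A kernel density estimate is one example.

Let $\Phi$ have rows $\phi(a_i)$, so the Gram matrix is $G=\Phi\Phi^T$. Let $U\in\R^{n\times k}$ hold its top $k$ eigenvectors, and let the diagonal matrix $n\Lambda$ hold their eigenvalues. The loadings $s(x)\in\R^k$ satisfy
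\begin{equation}\label{eq:g}
g(x):=\Lambda^{1/2}s(x)=\frac1{\sqrt n}\sum_{i=1}^n U_{i,:}^T\,K(a_i,x).
\end{equation}
We call $g$ the \emph{scaled loadings}. Note that $\|g\|^2=\tr\Lambda\le1$ and that $g/\sqrt k$ is a kernel average. The row that $x$ adds to the rank-$k$ Gram matrix is $\sqrt n\,Ug(x)$, so an error in $g(x)$ equals the root mean square error of that row. We aim for error $\eps\sqrt k$, that is, $\eps$ per component. This is the scale of the Frobenius bound in~\cite{GPP}.

A \emph{network} has inputs $x_1,\ldots,x_d$ and $\|x\|^2$, and a sequence of $N$ \emph{gates}. A gate applies a $C^\infty$ function $\sigma:\R^2\to\R$ to two affine combinations of the inputs and earlier gates. The outputs are affine combinations of the inputs and gates. The \emph{depth} is the length of the longest chain of gates. A map with $m$ Fourier features or $m$ landmarks is a network of depth one with $m$ gates. Our networks use only products and exponentials. A random function $\hat f$ approximates $f$ with \emph{error $\xi$ on a set $X$} if
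\[
\E\|\hat f(x)-f(x)\|^2\le\xi^2\qquad\text{for every }x\in X .
\]
By averaging, every distribution on $X$ then has a fixed realization of $\hat f$ with $L^2$ error at most $\xi$.

\subsection{Related Work}

\paragraph{Random Fourier Features.}
With $m$ features, the map of Rahimi and Recht~\cite{RR} has error $O(m^{-1/2})$. It was applied to PCA in~\cite{LSSGS,GPP}. Mahabadi, Silwal and Wagner~\cite{MSW} recently showed that Fastfood~\cite{LSS} reaches error $\eps$ in time $\Ot(d+\eps^{-2})$ for data of any radius. They also showed that this is nearly optimal for maps that preserve each kernel value with high probability. Our features escape that bound because they depend on the function being evaluated.

\paragraph{Nystr\"om Methods and Coresets.}
Uniformly sampling $\Ot(1/\eps)$ landmarks gives spectral error $\eps n$~\cite{MM}. Bhattacharjee, Musco and Rutkowski~\cite{BMR} use this to approximate the eigenvectors of bounded positive semidefinite matrices, and show that $\Omega(1/\eps)$ columns must be read in general. Statistical analyses of KPCA~\cite{UMMA,SSRR} bound the excess reconstruction error, which is only quadratic in the error of the components. For density estimates, discrepancy methods also give a $1/\eps$ dependence~\cite{PT,CKW}. Chen et al.~\cite{CFI} combine coresets with Taylor moments to reach space $\eps^{-1+1/a-o(1)}$ for the softmax kernel, for small radius and $d\le\log^an$. That gain disappears as the dimension grows.

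\paragraph{Neural Networks and Arithmetic Circuits.}
Maurey's sampling argument gives the dimension-free rate $N^{-1/2}$ for one hidden layer~\cite{Barron}. The sharp rates for such classes gain only $O(1/d)$ in the exponent~\cite{SX}. Depth is known to enlarge the class of functions with rate $N^{-1/2}$~\cite{BN}. We know of no earlier dimension-free exponent above $1/2$ for the unit ball of the Gaussian RKHS. In exact computation, a polynomial can often be evaluated with about the square root of its number of coefficients in nonscalar products~\cite{PS,Lovett}. Theorem~\ref{thm:tensor} is an approximate analogue with no dependence on the number of variables. Valiant~\cite{Valiant} combined tensor powers with fast matrix multiplication to find correlations.

\paragraph{Sketching Tensors.}
We use several known tools. These are the expansion~\eqref{eq:taylor}~\cite{CKS}, the recursive tensor sketch of Ahle et al.~\cite{Ahle}, and the successive truncations of the tensor-train decomposition~\cite{Oseledets}. Treating the top of a spectrum exactly and the rest at random is the idea behind Hutch++~\cite{Hutch}, and unbiased random truncation of tensor networks appears in~\cite{Ferris}. Our construction sketches what each truncation discards, and balances the size of these sketches against the cost of merging what is kept.

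\begin{table}[t]
\caption{Gates and amortized \textsc{Test time} for constant $k$. Logarithmic factors and arbitrarily small constants in exponents are omitted, and every method may use fast matrix multiplication. The Nystr\"om bounds concern error on the training points. The lower bounds concern regular networks and error on the unit ball.}
\label{tbl}
\begin{center}\small
\begin{tabular}{r|c|c|c}
\hline
& \textsc{Gates}, machine & \textsc{Gates}, KPCA & \textsc{Test time}, KPCA\\
\hline
Fourier features~\cite{GPP,MSW} & $\eps^{-2}$ & $\eps^{-2}$ & $d+\eps^{-2}$\\
Nystr\"om~\cite{MM} & $\eps^{-2}$ & $\eps^{-1}$ & $d+\eps^{-1}$\\
\hline
\textsc{DeepMap} & $\eps^{-4/3}$ & $\eps^{-4/5}$ & $d+\eps^{-4/5}$\\
Lower bound, depth one & $\eps^{-2}$ & $\eps^{-1}$ & \\
Lower bound, any depth & $\eps^{-4/3}$ & $\eps^{-4/5}$ & \\
\hline
\end{tabular}
\end{center}
\end{table}

\subsection{Our Result vs.\ Previous Feature Maps}

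Define
\[
\Nm=\eps^{-4/3}+k/\eps,\qquad \Na=\eps^{-4/5}+(k/\eps)^{2/3}.
\]
Our construction, \textsc{DeepMap}, approximates any machine of norm one with error $\eps$ on a ball of bounded radius, using $\Ot(\Nm)$ gates. For kernel averages, and hence for KPCA, it uses $\Ot(\Na)$ gates (Theorem~\ref{thm:ball}). So the first $\eps^{-1/5}$ components cost no more than one, and the count is below that of Nystr\"om until $k$ nears $\eps^{-1/2}$.

In that range both bounds are tight for regular networks, in $k$ as well as in $\eps$. Regular networks of depth one cannot improve the exponents $2$ and $1$ (Theorem~\ref{thm:lower}). Table~\ref{tbl} gives the comparison.

For running time, the restriction on the radius can be removed (Theorem~\ref{thm:time}). On large batches, any Gaussian kernel machine of norm one can be evaluated in time $\Ot((d+\eps^{-4/3})^{1+\eta})$ per point and output, and any density estimate in time $\Ot((d+\eps^{-4/5})^{1+\eta})$. We also obtain a one-pass KPCA algorithm with spectral error $\eps n$ and amortized \textsc{Test time} $\Ot((d+\Na)^{1+\eta})$ (Theorem~\ref{thm:stream}).

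These time bounds are asymptotic. They need fast rectangular matrix multiplication, and batches and storage of polynomial size. The bounds on gates do not rely on fast matrix multiplication.

\section{Algorithm and Analysis}\label{sec:alg}

By~\eqref{eq:taylor}, the main task is to evaluate $T(x_1\otimes\cdots\otimes x_p)$ for a fixed linear map $T$ into $\R^k$. We compress two factors to $j$ dimensions each, multiply them out with $j^2$ gates, and repeat. Each compression discards a part of $T$ whose squared spectral norm is at most $\|T\|_F^2/j$. A sketch of size $N$ estimates such a part with relative variance about $1/(jN)$. Taking $j=\sqrt N$ gives variance $N^{-3/2}$, where sketching alone gives $N^{-1}$.

\paragraph{Tensor sketches.}
Given $v=v_1\otimes\cdots\otimes v_h$ and $\gamma\in(0,1]$, let $D=\lceil18h/\gamma\rceil$. A \emph{basic step} replaces two factors $u,w$ by the vector with entries $\langle\alpha_t,u\rangle\langle\beta_t,w\rangle/\sqrt D$ for $t\le D$. Here the $\alpha_t,\beta_t$ are independent uniform sign vectors. The step is linear in $u\otimes w$. So $h-1$ independent steps compute $Sv$ for a random linear map $S$, using $O(h^2/\gamma)$ gates. We call $S$ the tensor sketch with parameter $\gamma$.

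\paragraph{Splitting.}
Let $T$ be a linear map on a tensor product of two spaces, and let $T_u$ be the map $v\mapsto T(u\otimes v)$. The quadratic form $u\mapsto\|T_u\|_F^2$ has trace $\|T\|_F^2$. Let the columns of $Q$ be its top $j$ eigenvectors, or all of them if there are fewer. To \emph{split $T$ along $u$ at rank $j$} is to form $T^{\hd}=T(Q\otimes I)$ and $T^{\tl}=T((I-QQ^T)\otimes I)$. These satisfy
\begin{gather}
T(u\otimes v)=T^{\hd}(Q^Tu\otimes v)+T^{\tl}(u\otimes v),\qquad \|T^{\hd}\|_F^2+\|T^{\tl}\|_F^2=\|T\|_F^2,\label{eq:split}\\
\|T^{\tl}_u\|_F^2\le\|T\|_F^2\,\|u\|^2/j .\label{eq:flat}
\end{gather}

\paragraph{Bilinear maps.}
The routine $\textsc{Bilinear}(B,u,w,\xi)$ estimates $B(u\otimes w)\in\R^k$ from vectors $u,w$ that are already computed. It splits $B$ along $u$ at rank $j'=\lceil2/\xi\rceil$, draws a matrix $S'$ with $j'$ rows and independent entries $\pm1/\sqrt{j'}$, and returns
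\[
B^{\hd}(Q^Tu\otimes w)+B^{\tl}(u\otimes S'^TS'w).
\]
Each output coordinate is a sum of at most $2j'$ products of two linear forms. So the routine uses $O(k/\xi)$ gates.

\begin{algorithm}[t]
\caption{\textsc{Peel}$(T,x_1,\ldots,x_p,\eps)$}\label{alg:peel}
\begin{algorithmic}
\STATE $j\gets\lceil p\,\eps^{-2/3}\rceil$,\quad $\gamma\gets\eps^{4/3}/4$,\quad $Y\gets0$,\quad list $\gets(x_1,\ldots,x_p)$
\WHILE{the list has at least two vectors}
 \FOR{$u$ the first, and then the second, vector of the list}
  \STATE let $v$ denote the tensor product of the other vectors
  \STATE split $T$ along $u$ at rank $j$, obtaining $Q$, $T^{\hd}$, $T^{\tl}$
  \STATE compute $Sv$ for a fresh tensor sketch $S$ with parameter $\gamma$
  \STATE $Y\gets Y+\textsc{Bilinear}(T^{\tl}(I\otimes S^T),\,u,\,Sv,\,\eps/2)$
  \STATE replace $u$ by $Q^Tu$ and $T$ by $T^{\hd}$
 \ENDFOR
 \STATE replace the first two vectors by their tensor product \hfill \# at most $j^2$ gates
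\ENDWHILE
\STATE \textbf{return} $Y+T(u)$, where $u$ is the remaining vector
\end{algorithmic}
\end{algorithm}

\paragraph{The feature map.}
Algorithm~\ref{alg:peel} puts these steps together. All its matrices depend only on $T$ and the random signs, so it describes a random network. For a machine $f$ and a radius $R$, let $q=\lceil2R^2+\log_2(2/\eps^2)\rceil$. \textsc{DeepMap} outputs
\begin{equation}\label{eq:deep}
\hat f(x)=e^{-\|x\|^2/2}\sum_{p=0}^q\frac{Y_p(x)}{\sqrt{p!}},\qquad Y_0=T_0,\quad Y_p(x)=\textsc{Peel}(T_p,x,\ldots,x,\eps/2),
\end{equation}
with independent randomness for each $p$.

For a kernel average with $k\le1/\eps$, \textsc{DeepMap} first draws $r=\lceil\Na\rceil$ of the terms $y_iK(a_i,\cdot)$, uniformly and independently. It evaluates their mean $f_0$ exactly. To this it adds the network~\eqref{eq:deep} for $f-f_0$, with $\eps$ replaced by $\eps_1=\min\{1/2,\eps\sqrt r\}$.

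\medskip\noindent\textsc{\underline{Gates}:}
\textsc{Peel} has $p-1$ rounds of $O(j^2+p^2/\gamma+k/\eps)$ gates each. This totals $O(p^3\eps^{-4/3}+pk/\eps)$ gates, in depth at most $2p$. Hence~\eqref{eq:deep} has $O(q^4\Nm)$ gates and depth $O(q)$. For averages, the choice of $r$ gives
\[
(\eps\sqrt r)^{-4/3}\le\eps^{-4/5},\qquad k/(\eps\sqrt r)\le(k/\eps)^{2/3}.
\]
Since also $k\le\Na$, the total is $r+O(q^4(\eps_1^{-4/3}+k/\eps_1))=O(q^4\Na)$.

\medskip\noindent\textsc{\underline{Train time}:}
If $f=\sum_{i\le n}c_iK(a_i,\cdot)$, then $T_p=\sum_ie^{-\|a_i\|^2/2}c_i(a_i^{\otimes p})^T/\sqrt{p!}$ is a sum of $n$ rank-one tensors. Splitting, merging and sketching act on the factors of these terms and preserve this form. The quadratic forms used for splitting are computed from inner products of factors. So the network is built in time $\poly(n,d,k,q,1/\eps)$.

\medskip\noindent\textsc{\underline{Test time}:}
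Consider a network with $N\ge k$ gates, and let $W=2N+d+2$. Evaluating one layer on $b$ points multiplies a matrix of size at most $W\times W$ by one of size at most $W\times b$. Lotti and Romani~\cite{LR} proved that for every $\eta>0$ there is an integer $t$ such that, for $b=W^t$, this product takes $O(bW^{1+\eta})$ operations. So $b$ points pass through a network of depth $O(q)$ in time
\begin{equation}\label{eq:batch}
O\big(q\,(b+W^t)\,W^{1+\eta}\big).
\end{equation}

\section{Error Analysis}

We prove two kinds of bound.
\begin{itemize}
\item A ``for each'' bound controls the mean squared error at any fixed test point. We prove it first on a ball and then on all of $\R^d$.
\item A ``for all'' bound controls the spectral norm of the error in the Gram matrix.
\end{itemize}

\subsection{``For Each'' Bound on a Ball}

Call a random linear map $S$ a \emph{$\gamma$-sketch} if, for all $u$ and $v$, the variable $\langle Su,Sv\rangle$ has mean $\langle u,v\rangle$ and variance at most $\gamma\|u\|^2\|v\|^2$. Then $\E\|Su\|^4\le(1+\gamma)\|u\|^4$, and Cauchy--Schwarz gives
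\begin{equation}\label{eq:four}
\E\big[\|Su\|^2\|Sv\|^2\big]\le(1+\gamma)\|u\|^2\|v\|^2 .
\end{equation}
The first lemma is the second moment analysis of~\cite{Ahle}, included for completeness.

\begin{lemma}\label{lem:sketch}
The matrix $S'$ in \textsc{Bilinear} is a $(3/j')$-sketch. The tensor sketch with parameter $\gamma$ is a $\gamma$-sketch.
\end{lemma}
\begin{proof}
The means are immediate. For a sign vector $\alpha$ we have $\E\langle\alpha,u\rangle^4\le3\|u\|^4$. With Cauchy--Schwarz and the independence of the rows, this proves the first claim. Applying the same inequality twice gives $\E(\alpha^TX\beta)^4\le3\E\|X\beta\|^4\le9\|X\|_F^4$ for any matrix $X$. So a basic step is a $(9/D)$-sketch.

If $S$ is a $\gamma_1$-sketch, so is $S\otimes I$. Indeed, for $u=\sum_au_a\otimes e_a$ and $v=\sum_av_a\otimes e_a$, the standard deviation is at most $\sqrt{\gamma_1}\sum_a\|u_a\|\|v_a\|\le\sqrt{\gamma_1}\|u\|\|v\|$. By~\eqref{eq:four} and the law of total variance, following a $\gamma_1$-sketch by an independent $\gamma_2$-sketch gives parameter $\gamma_1+\gamma_2(1+\gamma_1)=(1+\gamma_1)(1+\gamma_2)-1$. The tensor sketch therefore has parameter at most $(1+9/D)^h-1\le e^{\gamma/2}-1\le\gamma$.
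\end{proof}

Next we show that sketching a tail gains a factor $j$ in variance.

\begin{lemma}\label{lem:tail}
Split $T$ along $u$ at rank $j$. Let $S$ be a $\gamma$-sketch and $B=T^{\tl}(I\otimes S^T)$. Then $B(u\otimes Sv)$ has mean $T^{\tl}(u\otimes v)$, and
\[
\Var B(u\otimes Sv)\le\frac\gamma j\|T\|_F^2\|u\|^2\|v\|^2,\qquad
\E\big[\|B\|_F^2\|Sv\|^2\big]\le(1+\gamma)\|T^{\tl}\|_F^2\|v\|^2 .
\]
In particular, $\textsc{Bilinear}(B',u,w,\xi)$ is unbiased for every $B'$, with variance at most $\xi^2\|B'\|_F^2\|u\|^2\|w\|^2$.
\end{lemma}
\begin{proof}
Let $z_l$ be row $l$ of $T^{\tl}_u$. Coordinate $l$ of $B(u\otimes Sv)$ is $\langle Sz_l,Sv\rangle$. This gives the mean, and a variance of at most $\gamma\|T^{\tl}_u\|_F^2\|v\|^2$. Now apply~\eqref{eq:flat}.

Next, $\|B\|_F^2=\sum_z\|Sz\|^2$, where $z$ ranges over the rows of all the matrices $T^{\tl}_{e_a}$. Summing~\eqref{eq:four} over $z$ gives the second bound. The claim for \textsc{Bilinear} follows from~\eqref{eq:split}, the first bound and Lemma~\ref{lem:sketch}, because $3/j'^2\le\xi^2$.
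\end{proof}

\begin{theorem}\label{thm:tensor}
Let $T:\R^{d_1}\otimes\cdots\otimes\R^{d_p}\to\R^k$ be linear. With $O(p^3\eps^{-4/3}+pk/\eps)$ product gates, \textsc{Peel} computes an unbiased estimate of $T(x_1\otimes\cdots\otimes x_p)$ whose variance is at most $\eps^2\|T\|_F^2\prod_i\|x_i\|^2$.
\end{theorem}
\begin{proof}
Scale so that $\|T\|_F=\|x_i\|=1$. The list and the current tensor evolve deterministically. The vectors in the list have norm at most one. By~\eqref{eq:split}, the current tensor also has norm at most one, and the squared norms of all the tails sum to at most one. Again by~\eqref{eq:split}, the target equals the final term $T(u)$ plus the $2(p-1)$ terms $T^{\tl}(u\otimes v)$.

Consider the estimate of one such term. Given $S$, Lemma~\ref{lem:tail} shows that it has mean $B(u\otimes Sv)$ and variance at most $(\eps/2)^2\|B\|_F^2\|Sv\|^2$. We apply the lemma again to average over $S$. The estimate is unbiased, with variance at most
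\[
\frac\gamma j+\frac{\eps^2}4(1+\gamma)\|T^{\tl}\|_F^2 .
\]
Different terms use independent randomness. The total variance is thus at most $2p\gamma/j+\eps^2/2\le\eps^2$. The gates were counted in Section~\ref{sec:alg}.
\end{proof}

Summing over the degrees gives our main upper bound.

\begin{theorem}\label{thm:ball}
On the ball $\|x\|\le R$, in any dimension, \textsc{DeepMap} has depth $O(q)$ with $q=O(R^2+\log(1/\eps))$. It approximates
\begin{enumerate}
\item[(a)] any kernel machine $f$ with error $\eps\|f\|$, using $O(q^4\Nm)$ gates;
\item[(b)] any kernel average with error $\eps$, and the scaled loadings of any data set with error $\eps\sqrt k$, using $O(q^4\Na)$ gates, provided $k\le1/\eps$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $\pi_p=e^{-\|x\|^2}\|x\|^{2p}/p!$. These are Poisson probabilities. By Theorem~\ref{thm:tensor}, the variance of~\eqref{eq:deep} is at most $(\eps^2/4)\sum_p\pi_p\|T_p\|_F^2\le\eps^2\|f\|^2/4$. By Cauchy--Schwarz, the squared bias is at most
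\[
\|f\|^2\sum_{p>q}\pi_p\le\|f\|^2\,2^{-q}\sum_p2^p\pi_p\le\|f\|^2\,2^{-q}e^{R^2}\le\eps^2\|f\|^2/2 .
\]

(b) The term $y_iK(a_i,\cdot)$ has norm $\|y_i\|$, so $\E\|f-f_0\|^2\le1/r$. By part (a), the mean squared error is at most $\eps_1^2/r\le\eps^2$. For the loadings, apply this to $g/\sqrt k$.
\end{proof}

\subsection{``For Each'' Bound for Any Radius}

A finite kernel expansion is negligible far from its centers. So we build one network around each center and send each test point to a nearby one, using the hash functions of Datar et al.~\cite{DIIM}.

\begin{theorem}\label{thm:time}
Fix $\eta>0$ and let $k\le1/\eps$. Let $f=\sum_{i\le n}c_iK(a_i,\cdot)$ have $\|f\|\le1$, and put $\Gamma=2+\sum_i\|c_i\|$. Let $N=\Na$ if $f$ is a kernel average, and $N=\Nm$ otherwise. In time $\poly(n,d,1/\eps,\log\Gamma)$ we can build a random function that approximates $f$ with error $\eps$ on all of $\R^d$. It can be evaluated at any $b$ points in time
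\[
b\cdot\Ot\big((d+N)^{1+\eta}\big)+\poly(n,d,1/\eps,\log\Gamma),
\]
where $\Ot$ hides powers of $\log(n\Gamma/\eps)$.
\end{theorem}
\begin{proof}
Set $\rho=\sqrt{2\ln(2\Gamma/\eps)}$, $h=\lceil\log_2(4n)\rceil$, $w=4h\rho$ and $R=2w$. Translation preserves norms and kernel averages. For each $i$, Theorem~\ref{thm:ball} therefore gives a network with $\Ot(N)$ gates and error $\eps/2$ on the ball of radius $R$ around $a_i$.

Hash $x$ to the $h$ integers $\lfloor(\langle\omega_l,x\rangle+o_l)/w\rfloor$, with independent standard Gaussian vectors $\omega_l$ and uniform offsets $o_l\in[0,w]$. Store one center for each nonempty bucket, and build $\lceil\log_2(4/\eps^2)\rceil$ independent tables. Given $x$, inspect its bucket in each table. If some stored center is within distance $R$, use its network. Otherwise output $0$.

If no center is within $\rho$ of $x$, then $\|f(x)\|\le\eps/2$, and either outcome has error at most $\eps/2$. Now suppose $\|x-a_i\|\le\rho$. One table separates $x$ from $a_i$ with probability at most $h\rho/w=1/4$. A center farther than $R$ agrees with $x$ in each hash coordinate with probability at most $1/2$. So some such center shares the bucket of $x$ with probability at most $n2^{-h}\le1/4$. Each table thus succeeds with probability at least $1/2$, and all fail with probability at most $\eps^2/4$. Since $\|f(x)\|\le1$, the mean squared error is at most $\eps^2/2$.

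Routing takes $\Ot(d)$ time per point. We group the $b$ points by their network and apply~\eqref{eq:batch} to each of the $n$ groups.
\end{proof}

\subsection{``For All'' Bound in a Stream}

We now return to the spectral guarantee of~\cite{GPP}. During the stream we only keep uniform samples. The first step is a standard perturbation argument, which shows that the components of a sample are good components for the whole stream.

Let $\theta=\eps/6$ and $C=\Phi^T\Phi/n$. Let $\hat C$ be the corresponding operator for $n_0$ independent uniform samples from $A$. Then $\E\|\hat C-C\|_F^2\le1/n_0$, and changing one sample moves $\|\hat C-C\|_F$ by at most $2/n_0$. By McDiarmid's inequality, $n_0=O(\eps^{-2}\log(2/\delta))$ ensures $\|\hat C-C\|_2\le\theta$ with probability $1-\delta/2$. Among the top $k$ eigenpairs of $\hat C$, keep those with eigenvalue at least $2\theta$. In this subsection $V$ holds their eigenvectors and $\Lambda$ their eigenvalues. Their scaled loadings are $g=\Lambda^{1/2}V^T\phi$, and we put $F=\Phi V$.

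\begin{lemma}\label{lem:sample}
If $\|\hat C-C\|_2\le\theta$, then $FF^T$ is a best rank-$k$ approximation of a positive semidefinite matrix $\tilde G$ with $\|G-\tilde G\|_2\le\eps n$.
\end{lemma}
\begin{proof}
Let $P=I-VV^T$ and $H=G-FF^T=\Phi P\Phi^T$, so $\|H\|_2=n\|PCP\|_2$. If fewer than $k$ pairs are kept, then $\|H\|_2\le3\theta n$ and we take $\tilde G=FF^T$.

Otherwise let $\lambda\ge2\theta$ be the $k$th eigenvalue of $\hat C$. We have
\[
\|H\|_2\le(\lambda+\theta)n,\qquad F^TF\succeq(\lambda-\theta)nI,\qquad\|PCV\|_2\le\theta .
\]
Let $\Pi$ project onto the column space of $F$. Since $HF=n\,\Phi P\cdot PCV$,
\[
\|H\Pi\|_2=\|HF(F^TF)^{-1/2}\|_2\le\theta n\sqrt{\frac{\lambda+\theta}{\lambda-\theta}}\le2\theta n .
\]
Thus $H_0=(I-\Pi)H(I-\Pi)$ is within $4\theta n$ of $H$. Cap the eigenvalues of $H_0$ at $(\lambda-\theta)n$ to get $H_1$. This moves it by at most $2\theta n$. Now $H_1F=0$, and no eigenvalue of $H_1$ exceeds a nonzero eigenvalue of $FF^T$. So $\tilde G=FF^T+H_1$ has the required properties.
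\end{proof}

Theorem~\ref{thm:time} gives error $\eps$ per component on average, but the errors might concentrate in a few directions of $\R^k$. We find those directions and estimate them again.

\begin{lemma}\label{lem:halve}
From $\Ot(\eps^{-2})$ further uniform samples we can build a function $\hat g$ such that, with probability $1-\delta/2$, the matrix $Z$ with rows $\hat g(a_i)-g(a_i)$, $i\le n$, has $\|Z\|_2\le\theta\sqrt n$. It is a sum of linear images of at most $L=\lfloor\log_2k\rfloor+1$ estimators of kernel averages from Theorem~\ref{thm:time}, each with accuracy $\eps_0=\theta/(3\sqrt L)$, rescaled and projected onto the unit ball.
\end{lemma}
\begin{proof}
Round $t$ starts with a matrix $Q_t$ of $k_t$ orthonormal columns, where $Q_1=I$. By~\eqref{eq:g}, $Q_t^Tg/\sqrt{k_t}$ is a kernel average over the first sample. Build $c=\lceil\log_2(4L/\delta)\rceil$ independent estimators of $Q_t^Tg$ with error $\eps_0\sqrt{k_t}$. Project their outputs onto the unit ball. Since $\|Q_t^Tg(x)\|\le1$, this does not increase the error $e(x)$, and it ensures $\|e(x)\|\le2$.

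For each candidate let $M=\frac1n\sum_ie(a_i)e(a_i)^T$. Let $\hat M$ be the same average over $n_1=\lceil40\eps_0^{-2}\ln(4ckL/\delta)\rceil$ samples that are fresh in this round. Choose the candidate $h_t$ with least $\tr\hat M$. By Markov's inequality, given the samples, it has $\tr\hat M\le2k_t\eps_0^2$ except with probability $2^{-c}\le\delta/(4L)$.

We use the matrix Chernoff bound~\cite{Tropp} in the following form. Take $n_1$ independent positive semidefinite $k_t\times k_t$ matrices with mean $I$ and norm at most $\mu$. Their average dominates $I/2$ except with probability $k_te^{-n_1/(8\mu)}$. Apply this to the matrices $ee^T+\eps_0^2I$, conjugated by $(M+\eps_0^2I)^{-1/2}$, with $\mu=5/\eps_0^2$. Except with probability $\delta/(4L)$, every candidate has $M\preceq2\hat M+\eps_0^2I$.

For the chosen candidate, let $P_t$ project onto the bottom $\lceil k_t/2\rceil$ eigenvectors of $\hat M$. Their eigenvalues are at most $4\eps_0^2$, so $\|P_tMP_t\|_2\le9\eps_0^2$. Let $Q_{t+1}$ be $Q_t$ times the remaining eigenvectors. No columns are left after $L$ rounds, and $\sum_tQ_tP_tQ_t^T=I$. Put $\hat g=\sum_tQ_tP_th_t$. The errors of different rounds lie in orthogonal subspaces, so $\|Z\|_2^2\le9L\eps_0^2n=\theta^2n$.
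\end{proof}

Together, the two lemmas give the streaming result.

\begin{theorem}\label{thm:stream}
Fix $\eta>0$ and let $k\le1/\eps$. There is an algorithm that makes one pass over any $A\in\R^{n\times d}$ in space $\Ot(d/\eps^2)$, and then builds a map $\hat s:\R^d\to\R^k$ in time and space $\poly(d,1/\eps,\log(2/\delta))$. Let $\hat F$ have rows $\hat s(a_i)$. With probability $1-\delta$, there is a positive semidefinite $\tilde G$ with a best rank-$k$ approximation $\tilde G_k$ such that
\[
\|G-\tilde G\|_2\le\eps n\qquad\text{and}\qquad\|\hat F\hat F^T-\tilde G_k\|_2\le\eps n .
\]
On batches of at least $\poly(d,1/\eps,\log(2/\delta))$ points, $\hat s$ takes time
\[
\Ot\Big(\big(d+\eps^{-4/5}+(k/\eps)^{2/3}\big)^{1+\eta}\Big)
\]
per point. Here $\Ot$ hides powers of $\log(1/(\eps\delta))$.
\end{theorem}
\begin{proof}
Collect all samples by reservoir sampling. Set $\hat s=\Lambda^{-1/2}\hat g$, padded with zeros if fewer than $k$ components were kept. Suppose that the events of Lemmas~\ref{lem:sample} and~\ref{lem:halve} hold. Then $\tilde G_k=FF^T$ and $\hat F=F+Z\Lambda^{-1/2}$. Also $\Lambda\succeq2\theta I$ and $F^TF\preceq n(\Lambda+\theta I)\preceq\frac32n\Lambda$. Therefore
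\[
\|\hat F\hat F^T-FF^T\|_2\le2\sqrt{3n/2}\,\|Z\|_2+\|Z\|_2^2/(2\theta)\le3\theta n .
\]
The time bounds follow from Theorem~\ref{thm:time} with $n_0$ centers and $\Gamma\le3$. The final linear maps are batched as in~\eqref{eq:batch}.
\end{proof}

\section{Lower Bounds}

We now show that the gate counts in Theorem~\ref{thm:ball} are optimal. Some restriction on the networks is necessary. Maiorov and Pinkus~\cite{MP} constructed a smooth activation with which $O(d)$ gates approximate every continuous function on a cube arbitrarily well. Our restriction concerns only the function that the network outputs.

Fix a constant $\kappa_0\ge2$. A random network $\hat f$ is \emph{regular} if the following holds for every unit vector $x$. Almost surely, $t\mapsto\hat f(tx)$ extends holomorphically from $[-1,1]$ to a neighborhood of the closed unit disc, and
\[
\E\|\hat f(tx)\|^2\le\eps^{-\kappa_0}\qquad\text{for all complex }t\text{ with }|t|=1 .
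\]
Fourier and Nystr\"om maps whose size and output weights are polynomial in $1/\eps$ are regular for a suitable $\kappa_0$.

\textsc{DeepMap} is regular too, for small $\eps$. In~\eqref{eq:deep} we have $Y_p(tx)=t^pY_p(x)$ and $\E\|Y_p(x)\|^2\le2\|T_p\|_F^2$. Cauchy--Schwarz then gives $\E\|\hat f(tx)\|^2\le2e^2\|f\|^2$ for $|t|=1$. In the same way, $\|f(tx)\|\le e\|f\|$ for every machine $f$. So the second moment is $O(1)$ for averages and machines of norm one, and $O(k)$ for scaled loadings.

The proof has three steps. A regular approximation also approximates derivatives at the origin. The derivatives of a small network have low tensor rank. Finally, a random sign tensor is far from every tensor of low rank.

Fix $p$ disjoint blocks of $j$ coordinates each. For $J\subseteq[p]$, let $\partial_Jh$ be the tensor of mixed partial derivatives of $h$ at $0$, with one variable from each block in $J$. Write $\partial=\partial_{[p]}$. If $h$ takes values in $\R^k$, these tensors have an extra mode of size $k$. Constants in this section may depend on $p$ and $\kappa_0$.

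\begin{lemma}\label{lem:deriv}
Let $\|f\|\le1$. Suppose that a regular network $\hat f$ approximates $f$ with error $\xi\ge\eps$ on the unit ball. Then $\E\|\partial(\hat f-f)\|_F^2\le\mathcal L\,j^p\xi^2$, where $\mathcal L=\Theta(\log^{4p}(1/\eps))$.
\end{lemma}
\begin{proof}
Let $e_i$ be the homogeneous Taylor term of degree $i$ of $\hat f-f$ at $0$. Fix a unit vector $x$, and regard $e_i(x)$ as an element of the Hilbert space of square integrable random vectors. By Cauchy's formula its norm is $O(\eps^{-\kappa_0/2})$. So for some $\Delta=O(\log(1/\eps))$ with $\Delta\ge p$, the polynomial $\sum_{i\le\Delta}t^ie_i(x)$ has norm at most $\xi+\eps\le2\xi$ on $[-1/2,1/2]$.

Markov's polynomial inequality says that, on this interval, differentiation increases the maximum of a real polynomial of degree $\Delta$ by a factor of at most $2\Delta^2$. Apply it $p$ times to each linear functional of our polynomial. This gives $\E\|e_p(x)\|^2\le4\xi^2(2\Delta^2)^{2p}$.

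Now let $x$ have independent entries $\pm(pj)^{-1/2}$ on the blocks and zeros elsewhere. A monomial with one variable from each block is orthogonal to every other monomial of degree $p$. Its coefficient in $e_p$ is the corresponding mixed derivative. By Bessel's inequality, $\E_x\|e_p(x)\|^2\ge(pj)^{-p}\|\partial(\hat f-f)\|_F^2$.
\end{proof}

The next lemma adapts Strassen's truncation argument~\cite{Strassen} to smooth gates.

\begin{lemma}\label{lem:rank}
Let $h$ be computed by a network with $N$ gates.
\begin{enumerate}
\item[(i)] If $p=2$ and $h$ has $k$ outputs, the $j\times j\times k$ tensor $\partial h$ has rank at most $4N$.
\item[(ii)] If $p=3$ and $h$ is scalar, $\partial h$ has rank at most $12N$.
\item[(iii)] If $p\ge2$, $h$ is scalar and the depth is one, $\partial h$ has rank at most $2^pN$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $|J|\ge2$, the operator $\partial_J$ annihilates every input, including $\|x\|^2$. For a gate $\sigma(\ell^1,\ell^2)$, the chain rule gives
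\[
\partial_{12}\,\sigma(\ell^1,\ell^2)=\sum_a\sigma_a\,\partial_{12}\ell^a+\sum_{a,b}\sigma_{ab}\,\partial_1\ell^a\otimes\partial_2\ell^b ,
\]
where the scalars $\sigma_a,\sigma_{ab}$ are partial derivatives of $\sigma$. Let $X_{12}$ be the span of the $4N$ rank-one matrices $\partial_1\ell^a\otimes\partial_2\ell^b$, taken over all gates. By induction, $\partial_{12}$ of every gate and every output coordinate lies in $X_{12}$. This proves (i).

Define $X_{13}$ and $X_{23}$ in the same way. The chain rule writes $\partial_{123}$ of a gate as a linear combination of
\begin{itemize}
\item the tensors $\partial_{123}\ell^a$;
\item the tensors $\partial_{12}\ell^a\otimes\partial_3\ell^b$, and their analogues for the other two pairs of blocks;
\item the tensors $\partial_1\ell^a\otimes\partial_2\ell^b\otimes\partial_3\ell^c$.
\end{itemize}
By induction, $\partial h$ lies in $X_{12}\otimes\R^j+X_{13}\otimes\R^j+X_{23}\otimes\R^j$, with the modes suitably ordered. Every tensor in one of these three spaces has rank at most $4N$. This proves (ii).

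At depth one, only the $2^p$ terms $\partial_1\ell^{a_1}\otimes\cdots\otimes\partial_p\ell^{a_p}$ survive for each gate. This proves (iii).
\end{proof}

\begin{lemma}\label{lem:sign}
Let $\Sigma$ be a uniformly random sign tensor of format $j_1\times\cdots\times j_p$, with $m\ge16$ entries. Let $\hat T$ be a random tensor of rank at most $r$, which may depend on $\Sigma$. If $\E\|\hat T-\Sigma\|_F^2\le m/16$, then $r=\Omega(m/(j_1+\cdots+j_p))$.
\end{lemma}
\begin{proof}
Clearly $r\ge1$. The entries of a tensor of rank at most $r$ are $m$ polynomials of degree $p$ in $v=r\sum_ij_i$ variables. Warren's theorem~\cite{Warren} says that, for $v\le m$, such polynomials realize at most $(4epm/v)^v$ patterns of nonzero signs. If $v/m$ is below a small enough constant, this is at most $e^{m/16}$.

By Hoeffding's inequality, a fixed pattern differs from $\Sigma$ in fewer than $m/4$ entries with probability at most $e^{-m/8}$. So with probability at least $1-e^{-m/16}>1/2$, every tensor of rank at most $r$ without zero entries has squared distance at least $m/4$ from $\Sigma$. Perturbing the factors extends this to tensors with zero entries. Then $\E\|\hat T-\Sigma\|_F^2>m/8$, a contradiction.
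\end{proof}

To hide a sign tensor in principal components, we use $k$ tight clusters. Let $0<\tau\le p^{-1/2}$, and consider points
\begin{equation}\label{eq:points}
a_i=(e_{l(i)},\,\tau b_i^1,\ldots,\tau b_i^p)\in\R^k\times(\R^j)^p .
\end{equation}
Here the $b_i^t$ are unit vectors, and each label $l(i)\in[k]$ occurs $n/k$ times. The $p$ copies of $\R^j$ are the blocks. Let $U_0\in\R^{n\times k}$ hold the normalized indicator vectors of the labels.

\begin{lemma}\label{lem:cluster}
For the points~\eqref{eq:points} there are an orthogonal matrix $O$ and a matrix $Z$ with $\|Z\|_F^2\le8p\tau^2k$ such that the scaled loadings satisfy
\[
\partial(O^Tg)=\frac\kappa{\sqrt n}\sum_ib_i^1\otimes\cdots\otimes b_i^p\otimes(U_0+Z)_{i,:},\qquad\kappa=\tau^pe^{-(1+p\tau^2)/2}.
\]
\end{lemma}
\begin{proof}
Let $G_0=e^{-1}\mathbf 1\mathbf 1^T+(1-e^{-1})\frac nkU_0U_0^T$, which has rank $k$ and trace $n$. Let $\nu=e^{-p\tau^2}$. The matrix $G$ is the entrywise product of $\nu G_0$ and $\big[\exp(\tau^2\sum_t\langle b_i^t,b_{i'}^t\rangle)\big]_{i,i'}$. Expanding the exponential and using the Schur product theorem gives $G\succeq\nu G_0$. So the top $k$ eigenvalues of $G$ sum to at least $\nu n$, and
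\[
(1-\nu)n\ge\tr\big((I-UU^T)G\big)\ge\nu(1-e^{-1})\frac nk\,\|(I-UU^T)U_0\|_F^2 .
\]
Since $1/\nu-1\le2p\tau^2$, the singular values $c_l\in[0,1]$ of $U^TU_0$ satisfy $\sum_l(1-c_l^2)\le4p\tau^2k$. Let $O$ be an orthogonal polar factor of $U^TU_0$, and let $Z=UO-U_0$. Then $\|Z\|_F^2=2\sum_l(1-c_l)\le8p\tau^2k$. Finally $\partial K(a_i,\cdot)=\kappa\,b_i^1\otimes\cdots\otimes b_i^p$, and the formula follows from~\eqref{eq:g}.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\eps$ be sufficiently small. The following bounds hold for regular random networks and error on the unit ball.
\begin{enumerate}
\item[(a)] If $k\le1/\eps$ and $d\ge1/\eps$, some kernel machine of norm one needs $\tilde\Omega(\Nm)$ gates for error $\eps$.
\item[(b)] If $k\le\eps^{-1/2}/\log^3(1/\eps)$ and $d\ge\eps^{-2/3}$, the scaled loadings of some data set of radius at most $2$ need $\tilde\Omega(\Na)$ gates for error $\eps\sqrt k$.
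\item[(c)] For depth one and $k=1$, these bounds become $\Omega(\eps^{-2+\eta})$ and $\Omega(\eps^{-1+\eta})$, for every fixed $\eta>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
In each case the instance depends on a random sign tensor $\Sigma$ with $m$ entries. We suppose that $N$ gates suffice for every $\Sigma$. Unused coordinates are ignored.

\emph{Machines.} Let $x^1,\ldots,x^p$ be the blocks of $x$, and put
\[
f(x)=m^{-1/2}e^{-\|x\|^2/2}\,\Sigma(x^1\otimes\cdots\otimes x^p).
\]
Multilinear monomials times $e^{-\|x\|^2/2}$ are orthonormal in the RKHS. So $\|f\|=1$, and $\partial f=\Sigma/\sqrt m$. By Lemma~\ref{lem:deriv}, the tensor $\hat T=\sqrt m\,\partial\hat f$ satisfies $\E\|\hat T-\Sigma\|_F^2\le m\mathcal Lj^p\eps^2$. This is at most $m/16$ for $j=\lfloor(16\mathcal L\eps^2)^{-1/p}\rfloor$. Now apply Lemmas~\ref{lem:rank} and~\ref{lem:sign}.
\begin{itemize}
\item With $p=3$ and one nonzero output, $N=\Omega(j^2)=\tilde\Omega(\eps^{-4/3})$.
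\item With $p=2$ and $k$ outputs, $N=\Omega(j^2k/(j+k))=\tilde\Omega(k/\eps)$.
\item At depth one, with any fixed $p\ge3$, $N=\Omega(j^{p-1})=\tilde\Omega(\eps^{-2+2/p})$.
\end{itemize}
This proves (a) and the first half of (c).

\emph{Loadings, $k\le\eps^{-1/5}$.} Let $p\ge3$ and let $j$ be a multiple of $k$. Index the $n=j^{p-1}$ points~\eqref{eq:points} by $i=(i_1,\ldots,i_{p-1})$, with any fixed balanced labels. Put $b_i^t=e_{i_t}$ for $t<p$ and $b_i^p=\Sigma_{i,:}/\sqrt j$. Here $m=j^p$. Draw an independent uniform sign vector $\zeta\in\{\pm1\}^k$. By Lemma~\ref{lem:cluster}, the tensor
\[
T=\frac{n\sqrt j}{\kappa\sqrt k}\;\partial\langle\zeta,O^Tg\rangle
\quad\text{has entries}\quad
T_{i,c}=\zeta_{l(i)}\Sigma_{i,c}+\sqrt{n/k}\,(Z\zeta)_i\,\Sigma_{i,c}.
\]
The first terms form a uniformly random sign tensor $\Sigma'$. The second terms have expected squared norm $(nj/k)\,\E\|Z\|_F^2\le8p\tau^2m$. This is at most $m/64$ for a small constant $\tau$.

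Define $\hat T$ like $T$, with the network $\hat g$ in place of $g$. Linear maps of the outputs cost no gates, so Lemma~\ref{lem:rank} applies to $\hat T$. Averaging over $\zeta$ and using Lemma~\ref{lem:deriv} with $\xi=\eps\sqrt k$ gives
\[
\E\|\hat T-T\|_F^2\le\frac{n^2j}{\kappa^2k}\cdot\mathcal Lj^pk\eps^2=m\cdot\frac{\mathcal L\,j^{2p-1}\eps^2}{\kappa^2}.
\]
This is at most $m/64$ for some $j=\tilde\Theta(\eps^{-2/(2p-1)})$. We can take $j$ to be a multiple of $k$ when $p=3$ or $k=1$. Then $\E\|\hat T-\Sigma'\|_F^2\le m/16$, and Lemma~\ref{lem:sign} applies. For $p=3$ we get $N=\Omega(j^2)=\tilde\Omega(\eps^{-4/5})$, which is $\tilde\Omega(\Na)$ in this range of $k$. At depth one we get $N=\tilde\Omega(\eps^{-1+1/(2p-1)})$, which completes (c).

\emph{Loadings, $k>\eps^{-1/5}$.} Let $p=2$ and $j\ge k$. Let $\Sigma$ consist of $j$ slices $\Sigma_a\in\{\pm1\}^{j\times k}$, so $m=j^2k$. Index the $n=jk$ points by pairs $(a,l)$. The point $(a,l)$ has label $l$, and vectors $b^1=e_a$ and $b^2=\Sigma_ae_l/\sqrt j$. Let $Z_a$ be the $k\times k$ block of $Z$ formed by the rows $(a,\cdot)$. The same block of $U_0$ is $I/\sqrt j$. By Lemma~\ref{lem:cluster}, the tensor
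\[
T=\frac{j\sqrt n}\kappa\,\partial(O^Tg)\quad\text{has slices}\quad T_a=\Sigma_a+\sqrt j\,\Sigma_aZ_a .
\]
A $j\times k$ random sign matrix has spectral norm $O(\sqrt j+\sqrt k+t)$ except with probability $2e^{-t^2}$~\cite[Theorem 4.4.5]{Vershynin}. Hence $\E\max_a\|\Sigma_a\|_2^2=O(j)$, and $\E\|T-\Sigma\|_F^2=O(\tau^2m)$. This is at most $m/64$ for a small constant $\tau$.

Define $\hat T$ from $\hat g$ as before. Lemma~\ref{lem:deriv} gives
\[
\E\|\hat T-T\|_F^2\le\frac{j^2n}{\kappa^2}\cdot\mathcal Lj^2k\eps^2=m\cdot\frac{\mathcal L\,j^3k\eps^2}{\kappa^2}.
\]
This is at most $m/64$ for some $j=\Theta((\mathcal Lk\eps^2)^{-1/3})$. The upper bound on $k$ ensures $j\ge k$. Lemmas~\ref{lem:rank}(i) and~\ref{lem:sign} now give $N=\Omega(jk)=\tilde\Omega((k/\eps)^{2/3})$, which is $\tilde\Omega(\Na)$ in this range. Both instances use $k+pj\le\eps^{-2/3}$ coordinates. This proves (b).
\end{proof}

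\paragraph{Summary.}
For regular networks and the Gaussian kernel, depth lowers the optimal number of features from $\eps^{-2}$ to $\eps^{-4/3}$ for kernel machines, and from $\eps^{-1}$ to $\eps^{-4/5}$ for the leading principal components. The new exponents carry over to amortized \textsc{Test time}. Our lower bounds count gates and concern error at test points. They leave open whether non-smooth networks of bounded precision can do better, and whether an algorithm can save further time by sharing nonlinear work among the points of a batch.

\end{document}
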